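\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{statement}{Statement}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}

\title{A SHORT PROOF OF THE\\ IMPLEMENTABILITY OF LIBERALISM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Hermida-Rivera (2025): with $n\geqslant2$ players and unrestricted preferences, some social choice rule is both choice liberal and Nash implementable exactly when $n\geqslant3$ and there are at least $2n$ outcomes. Choice liberalism gives each player a pair of outcomes, and requires the rule to select whichever of the two that player strictly prefers and to reject the other. Both necessary conditions are read off the same preference profile. Sufficiency follows from a mechanism with a one-line outcome function, in which the median of three votes picks the player who decides.
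\end{abstract}

\noindent\emph{Keywords:} liberalism, decisiveness, Nash implementation, median.

\noindent\emph{JEL codes:} D71, D82.

\section{Introduction}\label{sec.int}

\textsc{Since the work of} \citet{sen70}, a minimal way to model personal liberty has been to give each player control over one pair of outcomes. Sen found that, when preferences are unrestricted, such control conflicts with the \emph{Pareto principle}. A different test for a social objective comes from \citet{maskin99}, who asked whether some mechanism has precisely the desirable outcomes as its Nash equilibrium outcomes. A link between Sen's minimal liberalism and Nash implementation was drawn by \citet{peleg98}.

\citet[Theorem 1]{hr25} applies Maskin's test to \emph{choice liberalism}, under which a social choice rule must select the outcome that a player strictly prefers within his pair and must reject the other. He shows that, with $n\geqslant2$ players and unrestricted preferences, some choice liberal rule passes the test exactly when $n\geqslant3$ and there are at least $2n$ outcomes. His proof, the only one I know of, has three parts. The first counts outcomes. The second excludes two players through three successive arguments by contradiction, which establish that one player is a dictator and then exploit this fact. The third defines a rule, checks that it is choice liberal, builds a mechanism, and proves two inclusions between the rule and the equilibrium outcomes.

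This note proves the same theorem in two short parts, using nothing beyond the definitions. The first part obtains both necessary conditions from the same profile, at which one player's best outcome is another player's worst. Choice liberalism forces the rule to select this outcome, so it cannot lie in the second player's pair; this gives the bound of $2n$. If there are no other players, a single cell of the mechanism's outcome matrix then yields a contradiction. No dictator is needed, nor any analysis of the outcomes that a player can attain against every opposing strategy.

The second part starts from a mechanism and takes its equilibrium outcomes as the rule, so that implementation holds by definition. The median of three votes picks a player, who then chooses from his own pair. The outcome function therefore needs neither cases nor a default outcome.

The ingredients have clear precedents, and the contribution of this note is only the shorter proof. The conflict between overlapping pairs is the one used by \citet{hr25}. Crossing the row of one equilibrium with the column of another is a standard device in two-player implementation \citep{mr90,ds91}. The closest precedent for its use here is the six-outcome example in \citet[Section 6.3]{hr25}, which finds a constant row and uses it to upset a second equilibrium. The profile below combines the preference conditions that appear in that example, and imposes them before any equilibrium is chosen. Finally, the mechanism is a streamlined form of Hermida-Rivera's, which elects the deciding player by near-unanimity and otherwise applies a default. The idea of appointing a player who then chooses already appears in the kingmaker mechanism of \citet{hs78}.

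Sections \ref{sec.env}, \ref{sec.mech} and \ref{sec.ax} recall the environment, mechanisms and the two axioms. Section \ref{sec.th} contains the theorem and its entire proof, and Section \ref{sec.ex} illustrates the argument.

\section{The Environment}\label{sec.env}

Let $N=\{1,\dots,n\}$ be a set of $n\geqslant2$ \emph{players}, and let $\Omega$ be a non-empty set of \emph{outcomes}, finite or infinite. A \emph{preference profile} $R=(R_i)_{i\in N}$ gives each player $i$ a complete and transitive relation $R_i$ on $\Omega$, whose strict part is $P_i$. The set of all such profiles is $\mathcal{R}$. An outcome $a$ is player $i$'s \emph{unique best} if $aP_ix$ for all $x\neq a$, and his \emph{unique worst} if $xP_ia$ for all $x\neq a$.

A \emph{social choice rule} is a map $\sigma:\mathcal{R}\to2^\Omega\setminus\{\emptyset\}$.

\section{Mechanisms}\label{sec.mech}

A \emph{mechanism} $\gamma=(S,\eta)$ consists of a product $S=\prod_{i\in N}S_i$ of non-empty strategy sets and an \emph{outcome function} $\eta:S\to\Omega$. A strategy profile $s\in S$ is a \emph{Nash equilibrium} at $R\in\mathcal{R}$ if
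\begin{equation}
  \eta(s)\,R_i\,\eta(s_i',s_{-i})\qquad\text{for all }i\in N\text{ and all }s_i'\in S_i.
\end{equation}
Write $H(\gamma,R)$ for the set of these equilibria.

\section{The Axioms}\label{sec.ax}

The first axiom is due to \citet{hr25} and the second to \citet{maskin99}.

\begin{axiom}[Choice liberalism]
A rule $\sigma$ is \emph{choice liberal} if each player $i$ is \emph{decisive} over some two-element set $D_i\subseteq\Omega$. Formally, for all $R\in\mathcal{R}$ and all $x,y\in D_i$,
\begin{equation}\label{eq.lib}
  xP_iy\quad\Longrightarrow\quad x\in\sigma(R)\ \text{ and }\ y\notin\sigma(R).
\end{equation}
\end{axiom}

Thus a pair consists of two distinct outcomes, and decisiveness applies whichever of them is preferred.\footnote{This is how \citet{hr25} defines the axiom in words and uses it in his proof. His displayed formula leaves these two points implicit.}

\begin{axiom}[Nash implementability]
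A rule $\sigma$ is \emph{Nash implementable} if it is the equilibrium outcome correspondence of some mechanism $\gamma=(S,\eta)$. Formally,
\begin{equation}\label{eq.imp}
  \sigma(R)=\eta(H(\gamma,R))\qquad\text{for all }R\in\mathcal{R}.
\end{equation}
\end{axiom}

\section{The Theorem}\label{sec.th}

\begin{theorem}[\citealp{hr25}]\label{th}
Let $n\geqslant2$. Some social choice rule on the unrestricted domain $\mathcal{R}$ is both choice liberal and Nash implementable if and only if $n\geqslant3$ and $|\Omega|\geqslant2n$.
\end{theorem}

\begin{proof}
Statement \ref{st.nec} is necessity and Statement \ref{st.suf} is sufficiency.

\begin{statement}\label{st.nec}
If a mechanism $(S,\eta)$ Nash implements a choice liberal rule $\sigma$, then $|\Omega|\geqslant2n$ and $n\geqslant3$.
\end{statement}

Take any players $i\neq j$, any $a\in D_i$ and any $b\in D_j\setminus\{a\}$. Choose a profile $R$ at which
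\begin{center}
$a$ is $i$'s unique best and $j$'s unique worst, and $b$ is $j$'s unique best.
\end{center}
By \eqref{eq.lib}, both $a$ and $b$ belong to $\sigma(R)$.

If $a$ were in $D_j$, then \eqref{eq.lib} would exclude it from $\sigma(R)$. As $i$, $j$ and $a$ were arbitrary, the $n$ pairs are disjoint. Hence $|\Omega|\geqslant2n$.

Suppose that $N=\{i,j\}$. By \eqref{eq.imp}, there are equilibria $s$ and $t$ at $R$ with $\eta(s)=a$ and $\eta(t)=b$. Player $j$ does not gain by deviating from $s$ to $(s_i,t_j)$, and $a$ is his unique worst, so $\eta(s_i,t_j)=a$. But then player $i$ gains by deviating from $t$ to $(s_i,t_j)$, a contradiction. Hence $n\geqslant3$.

\begin{statement}\label{st.suf}
If $n\geqslant3$ and $|\Omega|\geqslant2n$, then some rule is choice liberal and Nash implementable.
\end{statement}

Choose disjoint two-element sets $D_1,\dots,D_n\subseteq\Omega$. In the mechanism $\gamma$, each player $i$ submits a proposal $z_i\in D_i$ and a vote $k_i\in N$, and the outcome is
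\begin{equation}\label{eq.med}
  \eta(s)=z_{\operatorname{median}(k_1,k_2,k_3)}.
\end{equation}
Define $\sigma(R)=\eta(H(\gamma,R))$. Fix any profile $R$ and any player $i$, and write $D_i=\{x,y\}$ in either order.

\begin{claim}\label{cl.in}
If $xR_iy$, then $x\in\sigma(R)$.
\end{claim}

Let everyone vote for $i$, and let $i$ propose $x$. No single player can move the median. So the other players cannot change the outcome $x$, and $i$ can change it only to $y$. This is an equilibrium.

\begin{claim}\label{cl.out}
If $xP_iy$, then $y\notin\sigma(R)$.
\end{claim}

The pairs are disjoint, so the outcome is $y$ only if the median is $i$. Player $i$ then gains by keeping his vote and proposing $x$.

\medskip
Since $R_i$ is complete, Claim \ref{cl.in} shows that $\sigma(R)\neq\emptyset$, so $\sigma$ is a social choice rule. It is choice liberal by the two claims, and $\gamma$ implements it by definition.
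\end{proof}

\section{Examples}\label{sec.ex}

The three examples below trace the three situations met in the proof. In each of them, some friends must pick one film from a list $\omega_1,\omega_2,\dots$. Dana (player 1) is to be decisive over $\{\omega_1,\omega_2\}$, and Eli (player 2) over $\{\omega_3,\omega_4\}$.

\subsection{Three Players \& Five Outcomes}

With five films, the pair of a third friend, Fay (player 3), must overlap one of the others. Say that it is $\{\omega_1,\omega_5\}$. Statement \ref{st.nec} looks at a profile where Dana ranks $\omega_1$ first, while Fay ranks $\omega_5$ first and $\omega_1$ last. Dana's right puts $\omega_1$ in $\sigma(R)$, and Fay's right keeps it out.

\subsection{Three Players \& Six Outcomes}

With a sixth film, Fay can be given $\{\omega_5,\omega_6\}$ and the mechanism \eqref{eq.med} applies. Suppose that each friend strictly prefers the odd-numbered film in his or her pair. If the votes are $(2,2,2)$ and Eli proposes $\omega_3$, then nobody gains from a deviation. If the votes are $(1,3,2)$ and Eli proposes $\omega_4$, then the median is again $2$, and Eli gains by switching to $\omega_3$. Claims \ref{cl.in} and \ref{cl.out} give $\sigma(R)=\{\omega_1,\omega_3,\omega_5\}$.

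\subsection{Two Players}

Now leave Dana and Eli alone with four films, ranked as
\[
  \omega_1\,P_1\,\omega_2\,P_1\,\omega_3\,P_1\,\omega_4
  \qquad\text{and}\qquad
  \omega_3\,P_2\,\omega_4\,P_2\,\omega_2\,P_2\,\omega_1.
\]
An implementing mechanism would have an equilibrium $s$ with outcome $\omega_1$ and an equilibrium $t$ with outcome $\omega_3$. With Dana choosing rows and Eli columns, its outcome matrix would contain the entries
\[
  \begin{array}{c|cc}
        & s_2      & t_2\\ \hline
    s_1 & \omega_1 & ?\\
    t_1 &          & \omega_3
  \end{array}
\]
If the marked entry is $\omega_1$, then Dana abandons $t$. If it is anything else, then Eli abandons $s$.

\end{document}
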